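# Minimum Descriptions of Integer Octagons: An Exact Lower Bound and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer octagon is the set of integer solutions of a satisfiable system of constraints $\pm x\pm y\le c$ and $\pm x\le c$. Bagnara, Hill and Zaffanella showed that its tight closure, which lists the strongest valid constraints of this form, can be computed in $O(n^3)$ operations, as for rational variables. We determine how far this list can be shortened, by giving an exact formula for the least number of octagonal constraints, on the same $n$ variables, that describe an integer octagon. For this task, integrality has a price. Deciding whether an irredundant system has a smaller equivalent is NP-complete, even if one variable ranges over $\{0,1,2\}$ and all the others over $\{0,1\}$. Both kinds of variable are needed. If the *width* of a variable is the difference between its extreme values, a minimum description can be computed in $O(n^3)$ operations unless widths 1 and 2 both occur.

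## 1 Introduction

Systems of *octagonal*, or *UTVPI*, constraints are among the few kinds of linear system that can be solved over the integers in polynomial time [11,13]. They are used in constraint programming and, as the octagon abstract domain [15], in program analysis.

An implementation of such a domain needs two opposite transformations. *Closure* makes all the entailed constraints explicit. *Reduction* discards constraints without changing the solutions, which saves space and supports the definition of widenings [4,14].

For difference constraints, a reduction algorithm was given in 1997 by Larsen, Larsson, Pettersson and Yi [14]. In 2005, Bagnara, Hill, Mazzi and Zaffanella treated both closure and reduction for rational octagons [4]. Bagnara, Hill and Zaffanella then proved that integrality adds almost nothing to the cost of closure: shortest paths followed by one local step suffice [5]. They later supplied a reduction procedure for integer octagons as well [6].

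For a full-dimensional rational octagon, removing redundant constraints leaves a system of minimum size, with one constraint for each facet. Over the integers this fails. None of the four constraints
$$x-y\le1,\qquad y-x\le1,\qquad x\ge0,\qquad y\ge0$$
is redundant, yet the last two can be replaced by $x+y\ge0$. The new system gives $2x\ge-1$ and $2y\ge-1$, and the rounding step of tight closure recovers both bounds.

In this paper we determine exactly how much can be saved in this way. Theorem 2 gives a lower bound on the size of every octagonal description of an integer octagon, together with a description that attains it. Auxiliary variables are not allowed. The bound is governed by a packing problem, from which we obtain the following results.

- Deciding whether even one constraint can be saved is NP-complete, already with one variable of width 2 and all others of width 1. With arbitrarily many variables of these two widths, the minimum size is NP-hard to approximate within some constant factor (Theorem 3).
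- If width 1 or width 2 is absent, a minimum description can be computed in $O(n^3)$ operations by maximum matching. In general, $2^{O(\beta)}n^3$ operations suffice, where $\beta$ is the number of variables of width 1 (Theorem 4). Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(\beta)$.

Thus the agreement between the integer and rational cases, established for closure in [5], does not extend to minimization unless P = NP.

Two other lines of work are related. The minimum size we study is the octagonal analogue of *relaxation complexity* [3,12], in which arbitrary linear inequalities are allowed. Minimization of 2-CNF formulas is polynomial (see [10]), but there the bounds $0\le x\le1$ are implicit, whereas here they are the source of the difficulty.

Section 2 fixes notation and recalls the closure theorem. Section 3 isolates the part of a description that behaves as in the rational case. Section 4 proves the formula, and Section 5 derives the complexity results. Section 6 concludes.

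## 2 Preliminaries

We use the encoding of [5,15]. Each of the $n$ variables $v$ gives two *nodes*, $v^+$ and $v^-$, and $\bar\imath$ denotes the node opposite to $i$. A point $\rho\in\mathbb Z^n$ assigns the value of $v$ to $v^+$ and its negation to $v^-$.

A *constraint* is an inequality $\rho(i)-\rho(j)\le\gamma$ with $i\ne j$ and $\gamma\in\mathbb Z$. It is the same constraint as $\rho(\bar\jmath)-\rho(\bar\imath)\le\gamma$ and is counted once. It is *unary* if $j=\bar\imath$, and *binary* otherwise.

A *system* $\mathcal C$ is a finite set of constraints. Its graph has, for each constraint as above, the arcs $(i,j)$ and $(\bar\jmath,\bar\imath)$ with weight $\gamma$. Paths may repeat nodes unless they are called simple. For satisfiable $\mathcal C$, let $d_{\mathcal C}(i,j)\in\mathbb Z\cup\{+\infty\}$ be the least weight of a path from $i$ to $j$. Then $d_{\mathcal C}(i,i)=0$ and $d_{\mathcal C}(i,j)=d_{\mathcal C}(\bar\jmath,\bar\imath)$.

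**Definition 1. (Description.)** An *integer octagon* is a nonempty set $S\subseteq\mathbb Z^n$ that is the solution set of some system. Any such system is a *description* of $S$. It is *irredundant* if no proper subset describes $S$. The least cardinality of a description is denoted by $\mu(S)$.

Given $S$, put
$$w(i,j):=\sup_{\rho\in S}\bigl(\rho(i)-\rho(j)\bigr),\qquad u_i:=\sup_{\rho\in S}\rho(i),\qquad r_i:=u_i+u_{\bar\imath}.$$
The function $w$ is the *tight closure*. It satisfies the triangle inequality, and also
$$w(i,j)\le u_i+u_{\bar\jmath},\qquad u_i\le w(i,j)+u_j.\tag{1}$$
The constraints $\rho(i)-\rho(j)\le w(i,j)$ with finite right-hand side are called *tight*. There are at most $2n^2$ of them, and together they describe $S$. Replacing each constraint of a description by its tight version gives a description that is no larger.

The number $r_i$ is the *width* of $i$ and of its variable. Nodes and variables of width 0 are *fixed*. A node $i$ is *bounded* if $u_i<+\infty$, and its *slack* at a point $\rho$ is then
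$$\delta_i:=u_i-\rho(i).$$
On $S$, the slack $\delta_i$ has minimum 0 and supremum $r_i$.

The next result is the closure formula of [5, Theorem 2]. For its statement in terms of entailment, as used here, see [16, Theorem 4].

**Theorem 1.** *If $\mathcal C$ describes the integer octagon $S$, then, for all nodes $i,j$,*
$$w(i,j)=\min\left\{d_{\mathcal C}(i,j),\ \Bigl\lfloor\frac{d_{\mathcal C}(i,\bar\imath)}2\Bigr\rfloor+\Bigl\lfloor\frac{d_{\mathcal C}(\bar\jmath,j)}2\Bigr\rfloor\right\}.$$

Our upper bounds count arithmetic operations on integers of length polynomial in the input. Input systems are assumed to be satisfiable and to have at most one constraint for each left-hand side.

## 3 Essential Constraints

This section adapts to the integers two standard steps of reduction [1,4,14]: contracting equalities, and keeping the arcs that transitivity cannot supply.

**Definition 2. (Relational and box constraints.)** A tight constraint with arc $(i,j)$ is *relational* if $w(i,j)<u_i+u_{\bar\jmath}$. Otherwise it is a *box constraint*. The same terms apply to its arcs.

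A box constraint has the form
$$[a,b]:\qquad\delta_a+\delta_b\ge0,$$
where $a$ and $b$, its *ends*, are bounded nodes. Its arcs are $(a,\bar b)$ and $(b,\bar a)$, with weight $u_a+u_b$. A tight unary constraint is a box constraint $[a,a]$. Every tight constraint that mentions a fixed variable is also a box constraint.

**Lemma 1.** *If $\mathcal D$ describes $S$, then*

1. *$d_{\mathcal D}(i,j)=w(i,j)$ for each relational arc $(i,j)$;*
2. *$d_{\mathcal D}(i,\bar\imath)\le2u_i+1$ for each bounded node $i$.*

*Proof.* Theorem 1 with $j=\bar\imath$ gives $u_i=\lfloor d_{\mathcal D}(i,\bar\imath)/2\rfloor$ for every $i$, infinite values included. This proves item 2. Theorem 1 now reads $w(i,j)=\min\{d_{\mathcal D}(i,j),u_i+u_{\bar\jmath}\}$, which proves item 1. ∎

**Definition 3. (Plain octagon.)** Two non-fixed variables are *linked* if their sum or their difference is constant on $S$. The octagon is *plain* if no two distinct variables are linked.

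Being linked is an equivalence relation on the non-fixed variables. In a plain octagon, $\rho(i)-\rho(j)$ is not constant when $i$ is non-fixed and $j\ne i$.

**Lemma 2.** *Let $S'$ be the projection of $S$ onto its fixed variables and one representative of each class of linked variables. Let $\lambda$ be the number of variables in classes with at least two members. Then $S'$ is a plain integer octagon and $\mu(S)=\mu(S')+\lambda$.*

*Proof.* For each class of $\ell\ge2$ variables, choose a set $K$ of $\ell$ nodes, one for each variable, whose differences are constant on $S$.

Let $\mathcal D$ describe $S$, and let $i,j\in K$ be distinct. Since $u_i+u_{\bar\jmath}=w(i,j)+r_j$, the arc $(i,j)$ is relational, and likewise $(j,i)$. By Lemma 1, $\mathcal D$ has a closed path of weight 0 through $i$ and $j$. All its constraints are equalities on $S$, so the path stays in $K$. Hence every node of $K$ is the tail of an arc of $\mathcal D$ inside $K$. These $\ell$ arcs belong to distinct constraints, since $K$ contains no two opposite nodes.

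Now express every variable through its representative and substitute in $\mathcal D$. The $\lambda$ constraints just found become trivial. The others become trivial or octagonal, and they describe $S'$. So $S'$ is an integer octagon, plain by construction, and $\mu(S')\le\mu(S)-\lambda$.

Conversely, add to a description of $S'$ a cycle of $\ell$ tight constraints through each set $K$. The cycles have weight 0 and enforce the required equalities, so the result describes $S$. ∎

This projection preserves the widths of the variables it keeps. Until the end of the proof of Theorem 2, we assume that $S$ is plain.

**Definition 4. (Essential constraint.)** A relational constraint with arc $(i,j)$ is *essential* if $w(i,j)<w(i,c)+w(c,j)$ for every node $c\notin\{i,j\}$. The system of essential constraints is denoted by $\mathcal E$.

**Lemma 3.** *Every description of $S$ by tight constraints contains $\mathcal E$. Moreover, $\mathcal E$ entails every relational constraint.*

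*Proof.* Let $(i,j)$ be essential. By Lemma 1, the description has a simple path from $i$ to $j$ of weight $w(i,j)$. An inner node $c$ would give $w(i,c)+w(c,j)\le w(i,j)$. So the path is a single arc.

For the second claim, let $(i,j)$ be relational. Among the simple paths of tight arcs from $i$ to $j$ with weight $w(i,j)$, choose a path $\pi$ with the most arcs. If $\pi$ contained a box arc $(a,b)$, then (1) would give
$$w(i,j)\ge w(i,a)+u_a+u_{\bar b}+w(b,j)\ge u_i+u_{\bar\jmath},$$
a contradiction. So all arcs of $\pi$ are relational, and its nodes are not fixed.

Suppose an arc $(a,b)$ of $\pi$ is not essential. Then some $c\notin\{a,b\}$ can be inserted between $a$ and $b$ without changing the weight. By the choice of $\pi$, the node $c$ already occurs in $\pi$. The closed path between its two occurrences contains $a$ or $b$. It has weight 0, since deleting it cannot bring the total weight below $w(i,j)$. So $\rho(a)-\rho(c)$ or $\rho(b)-\rho(c)$ is constant, contrary to plainness. Hence $\pi$ is a path of $\mathcal E$. ∎

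## 4 Minimum Descriptions

It remains to find the cheapest way of adding the bounds on single variables to $\mathcal E$. For bounded nodes $i,j$, define
$$e(i,j):=d_{\mathcal E}(i,j)-u_i+u_j,\qquad g(i,j):=d_{\mathcal E}(\bar\imath,j)+u_i+u_j.$$
Every solution of $\mathcal E$ satisfies
$$\delta_j\le\delta_i+e(i,j),\qquad\delta_i+\delta_j\le g(i,j).\tag{2}$$
We have $e\ge0$ by (1), and $g$ is symmetric. Applying (2) on $S$ gives $g(i,j)\ge\max\{r_i,r_j\}$ and $g(i,i)\ge2r_i$. Since $\mathcal E$ has no arcs at fixed nodes, it follows that
$$\begin{aligned}g(i,j)=0&\implies i\text{ is fixed and }j=\bar\imath,\\ g(i,j)=1&\implies i\ne j\text{ and }r_i=r_j=1.\end{aligned}\tag{3}$$

**Definition 5. (Exposed node.)** A bounded, non-fixed node $i$ is *exposed* if $d_{\mathcal E}(i,\bar\imath)>2u_i+1$ and $e(i,j)\ge1$ for every bounded $j\ne i$. The set of exposed nodes is denoted by $X$.

**Definition 6. (Pair, chain, packing.)** A *pair* is a set $\{i,j\}\subseteq X$ with $g(i,j)=1$. A *chain* is a sequence $i_1,\dots,i_t$ of $t\ge2$ distinct exposed nodes such that
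$$e(i_1,i_2)=e(i_t,i_{t-1})=1,\qquad g(i_{h-1},i_{h+1})=1\quad(1<h<t).$$
A *$(p,q)$-packing* consists of $p$ chains and $q$ pairs, no two of which share a node.

**Theorem 2.** *Let $S$ be a plain integer octagon with $k$ fixed variables, and put*
$$f_k(q):=\begin{cases}0,&\text{if }k=0;\\ k+1,&\text{if }k\ge1\text{ and }q=0;\\ \max\{0,\,k-\lfloor q/2\rfloor\},&\text{if }k\ge1\text{ and }q\ge1.\end{cases}$$
*Then*
$$\mu(S)=|\mathcal E|+|X|+\min\bigl\{f_k(q)-p\bigm|\text{there is a $(p,q)$-packing}\bigr\}.$$
*In particular, if no variable is fixed, $\mu(S)$ is $|\mathcal E|+|X|$ minus the largest number of disjoint chains.*

With Lemma 2, this determines $\mu(S)$ for every integer octagon. Informally, each exposed node costs one constraint, except that a chain of $t$ nodes costs only $t-1$. Pairs make fixed variables cheaper.

*Example 1.* Let $J$ be a graph with $N$ vertices and $M$ edges. Take $x_a\ge0$ for each vertex $a$, and $-1\le x_a-x_b\le1$ for each edge $ab$. The octagon is plain, and the $2M$ binary constraints are tight and relational. None is redundant: set $x_a=2$, $x_b=0$ and all other variables to 1. So they form $\mathcal E$, by Lemma 3. The exposed nodes are the $x_a^-$, the function $e$ is distance in $J$, and there are no pairs. The chains are therefore the edges, and
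$$\mu(S)=2M+N-\nu(J),$$
where $\nu(J)$ is the size of a maximum matching. Thus computing $\mu$ includes matching in general graphs, even when all widths are infinite.

*Example 2.* Let $S$ be given by $x,y\in\{0,1\}$ and $z=0$. Here $\mathcal E$ is empty, and $X$ splits into the pairs $\{x^+,x^-\}$ and $\{y^+,y^-\}$. So $\mu(S)=4$. A minimum description is $z\le x$, $z\le1-x$, $-z\le y$, $-z\le1-y$.

We prove Theorem 2 through five lemmas. The first two give the construction.

**Lemma 4.** *Suppose an integer point satisfies $\mathcal E$, gives the fixed variables their values on $S$, and has $\delta_i\ge0$ for all $i\in X$. Then it belongs to $S$.*

*Proof.* Consider the relation "$i\ne j$ and $e(i,j)=0$" on bounded nodes. It involves only non-fixed nodes. It is acyclic, since a cycle would give a closed path of weight 0 in $\mathcal E$, contrary to plainness.

We show that $\delta_i\ge0$ for every bounded $i$, by induction along this relation. If $i$ has a successor $j$, then $\delta_i\ge\delta_j\ge0$ by (2). Otherwise, $i$ is fixed, or $i$ is exposed, or $d_{\mathcal E}(i,\bar\imath)\le2u_i+1$. The first two cases are covered by the hypothesis. In the third, $2\delta_i\ge-1$, and so $\delta_i\ge0$.

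Thus all box constraints hold. All relational constraints hold by Lemma 3. ∎

**Lemma 5.** *A $(p,q)$-packing yields a description with at most $|\mathcal E|+|X|+f_k(q)-p$ constraints.*

*Proof.* Start with $\mathcal E$. Every inequality added below is valid on $S$.

For each chain, add the $t-1$ inequalities $\delta_{i_h}+\delta_{i_{h+1}}\ge0$. Since $\delta_{i_2}\le\delta_{i_1}+1$, they give $2\delta_{i_1}\ge-1$, and similarly $2\delta_{i_t}\ge-1$. For $1<h<t$, they give
$$2\delta_{i_h}\ge-(\delta_{i_{h-1}}+\delta_{i_{h+1}})\ge-1.$$
So all $t$ slacks are nonnegative at integer solutions.

If $k\ge1$, translate the fixed variables $z_1,\dots,z_k$ so that their values are 0. There are three cases.

- If $q=0$, add the $k+1$ constraints $0\le z_1\le\dots\le z_k\le0$.
- If $q=1$, let $\{a,a'\}$ be the pair. Add the $k+2$ constraints
$$0\le z_1\le\dots\le z_k\le\min\{\delta_a,\delta_{a'}\}.$$
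By (2), $2z_k\le1$. So all $z_h$ vanish and both slacks are nonnegative.
- If $q\ge2$, split the fixed variables into $\min\{k,\lfloor q/2\rfloor\}$ nonempty groups, and give each group two pairs of its own. For a group $z_1,\dots,z_\ell$ with pairs $\{a,a'\}$ and $\{b,b'\}$, add the $\ell+3$ constraints
$$\max\{-\delta_b,-\delta_{b'}\}\le z_1\le\dots\le z_\ell\le\min\{\delta_a,\delta_{a'}\}.$$
By (2), $2z_1\ge-1$ and $2z_\ell\le1$. So the group vanishes and all four slacks are nonnegative.

In each case, the number of constraints added is $f_k(q)$ plus the number of exposed nodes used. Finally, add $\delta_i\ge0$ for each exposed node not yet used. By Lemma 4, the result describes $S$. ∎

For the lower bound, take a minimum description by tight constraints. By Lemma 3, it has the form $\mathcal E\cup\mathcal F$, where $\mathcal F$ consists of box constraints. The next three lemmas concern this $\mathcal F$.

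**Lemma 6.** *If $i$ is exposed or fixed, there is a sequence $[a_1,b_1],\dots,[a_s,b_s]$ of $s\ge1$ constraints of $\mathcal F$, possibly with repetitions, such that*
$$e(i,a_1)+\sum_{h=1}^{s-1}g(b_h,a_{h+1})+e(i,b_s)\le1.\tag{4}$$

*Proof.* By Lemma 1, $\mathcal E\cup\mathcal F$ has a path from $i$ to $\bar\imath$ of weight at most $2u_i+1$. Since $i$ is exposed or fixed, this path does not lie in $\mathcal E$. Let $(a_1,\bar b_1),\dots,(a_s,\bar b_s)$ be its arcs from $\mathcal F$, in order. As $d_{\mathcal E}(\bar b_s,\bar\imath)=d_{\mathcal E}(i,b_s)$, its weight is at least
$$d_{\mathcal E}(i,a_1)+\sum_{h=1}^{s}(u_{a_h}+u_{b_h})+\sum_{h=1}^{s-1}d_{\mathcal E}(\bar b_h,a_{h+1})+d_{\mathcal E}(i,b_s).$$
This is $2u_i$ plus the left-hand side of (4). ∎

The terms of (4) are nonnegative integers, so at most one is nonzero. The inequality is unchanged if we reverse the sequence and exchange the ends of each constraint.

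Let $\mathcal F_0$ be the set of constraints of $\mathcal F$ with no fixed end, and let $\mathcal F_1:=\mathcal F\setminus\mathcal F_0$. Let $A$ be the set of exposed nodes that are ends of constraints of $\mathcal F_1$, and let $B:=X\setminus A$.

**Lemma 7.** *For some $p$, the set $B$ contains $p$ disjoint chains and $|\mathcal F_0|\ge|B|-p$.*

*Proof.* View $\mathcal F_0$ as an undirected graph on the non-fixed nodes, with an edge joining $a$ and $b$ for each $[a,b]$. Loops are allowed. We claim that each $i\in B$ has at least one of the following:

- (i) a loop;
- (ii) a neighbour $j$ with $e(i,j)=1$;
- (iii) two distinct neighbours $j,j'$ with $g(j,j')=1$.

Apply Lemma 6. After a reversal if necessary, $e(i,a_1)=0$, so $a_1=i$ by Definition 5. As $i\notin A$, the node $b_1$ is not fixed. If $s=1$, then $b_1=i$ or $e(i,b_1)=1$, which gives (i) or (ii).

If $s\ge2$, then $g(b_1,a_2)=1$ by (3), and all other terms of (4) vanish. Thus $b_s=i$, so $a_s$ is not fixed, and $g(b_{s-1},a_s)\ne0$. This forces $s=2$. Then (iii) holds with the neighbours $b_1$ and $a_2$, and the claim is proved.

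Let $p$ be the number of connected components that are trees, without loops, contained in $B$. Every other component has at least as many edges as it has nodes in $B$. Hence $|\mathcal F_0|\ge|B|-p$. It remains to find a chain in each of the $p$ trees.

Let each node of such a tree *select* either one neighbour as in (ii) or two neighbours as in (iii). Take a minimal nonempty set $T$ of nodes that is closed under selection. By minimality, each node of $T$ can be reached from every other by selections. If $i\in T$ selects $j$, the route back from $j$ to $i$ must cross the tree edge between them, so $j$ selects $i$.

The selected edges therefore form a tree on $T$ in which the neighbours of a node are exactly those it selects. All degrees are 1 or 2, so this tree is a path. Its two ends satisfy (ii) and its inner nodes satisfy (iii). It is a chain. ∎

**Lemma 8.** *For some $q$, the set $A$ contains $q$ disjoint pairs and $|\mathcal F_1|\ge|A|+f_k(q)$.*

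*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Call a constraint of $\mathcal F_1$ *internal* if both ends are fixed, and *mixed* otherwise. Let each $a\in A$ *own* one mixed constraint with end $a$. Call the other mixed constraints *spare*.

Apply Lemma 6 to a fixed node $z$. As $\mathcal E$ has no arcs at $z$, we have $a_1=b_s=z$. By (3), one of two cases occurs.

- (a) All terms $g(b_h,a_{h+1})$ vanish. Then the $s$ constraints are internal and add up to $2\delta_z\ge0$.
- (b) Exactly one term $g(b_h,a_{h+1})$ equals 1. Then $[a_h,b_h]$ and $[a_{h+1},b_{h+1}]$ are distinct mixed constraints, which we call the *support* of $z$. Their fixed ends, $a_h$ and $b_{h+1}$, are both reachable from $z$ along arcs of internal constraints.

If a support contains no spare constraint, its two owners form a pair.

Consider the undirected multigraph on the fixed *variables* whose edges are the internal constraints, with unary ones as loops. Let $K$ be a component with $\ell_K$ variables and $m_K\ge\ell_K-1$ edges. We find $\max\{0,\ell_K+1-m_K\}$ disjoint supports among the nodes of its variables. There is nothing to do if $m_K>\ell_K$.

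Suppose $m_K=\ell_K$. If all $2\ell_K$ nodes were in case (a), then $\ell_K$ homogeneous inequalities in $\ell_K$ rational unknowns (one slack per variable) would have only the zero solution. This is impossible: a square matrix either has a nonzero kernel or maps some vector to the all-ones vector. So some node has a support.

Suppose $m_K=\ell_K-1$, so that $K$ is a tree. By propagating a choice of sign along the tree, split the $2\ell_K$ nodes into two sides so that opposite nodes are on different sides and no internal arc joins the sides. Then case (a) cannot occur. The supports of two opposite nodes have their fixed ends on different sides, so they are disjoint.

Let $q_K\le2$ count the supports just found that contain no spare constraint. Let $c_K$ count the spare constraints with fixed end in $K$. Then $m_K+c_K+q_K\ge\ell_K+1$.

Each node of $A$ owns only one constraint, so we obtain $q:=\sum_Kq_K$ disjoint pairs in $A$. Moreover,
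$$|\mathcal F_1|-|A|=\sum_K(m_K+c_K)\ge k+\sum_K(1-q_K).$$
If $q=0$, the right-hand side is at least $k+1$. Otherwise it is at least $k-\lfloor q/2\rfloor$, since at most $\lfloor q/2\rfloor$ components have $q_K=2$. The left-hand side is also nonnegative. ∎

**Proof (of Theorem 2).** Lemma 5 gives the upper bound. Since $A$ and $B$ partition $X$, Lemmas 7 and 8 give a $(p,q)$-packing with $|\mathcal F|\ge|X|+f_k(q)-p$. This is the lower bound. ∎

The theorem also measures what is lost by ignoring chains and pairs.

**Corollary 1.** *For every integer octagon $S$, the description given by Lemmas 2 and 5 with the empty packing has at most $\frac32\mu(S)$ constraints. The factor $\frac32$ is attained.*

*Proof.* By Lemma 2, we may assume that $S$ is plain. Take an optimal $(p,q)$-packing. Each of the $2p$ ends of its chains is the tail of an arc of $\mathcal E$, so $|\mathcal E|\ge p$. Also $|X|\ge2p+2q$. Hence $\mu(S)\ge2p+2q$, while the empty packing exceeds $\mu(S)$ by $p+f_k(0)-f_k(q)\le p+q$.

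For the octagon $0\le x,y\le2$, $|x-y|\le1$, the empty packing gives these six constraints. The four constraints $0\le x+y\le4$, $|x-y|\le1$ suffice. ∎

## 5 The Complexity of Minimization

Chains of length two lead to a matching problem, while longer chains can encode hard problems. The next two theorems locate the boundary.

**Theorem 3.**

1. *It is NP-complete to decide, given an irredundant description $\mathcal C$ of an integer octagon $S$, whether $\mu(S)<|\mathcal C|$. This holds even if $S$ is full-dimensional, one variable ranges over $\{0,1,2\}$, and all others range over $\{0,1\}$. Under the Exponential Time Hypothesis, this case cannot be solved in time $2^{o(n)}$.*
2. *For some $\varepsilon>0$, it is NP-hard to approximate $\mu(S)$ within a factor $1+\varepsilon$, even if $S$ is full-dimensional and every width is 1 or 2.*

**Theorem 4.** *If an integer octagon has no variable of width 1, or has none of width 2, a minimum description can be computed from any description in $O(n^3)$ operations. For an arbitrary integer octagon with $\beta$ variables of width 1, $2^{O(\beta)}n^3$ operations suffice.*

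Consequently, if widths are restricted to a set $\Delta\subseteq\mathbb N\cup\{+\infty\}$, minimization is NP-hard when $\{1,2\}\subseteq\Delta$ and polynomial otherwise. Figure 1 shows the cubic algorithm.

```
function minimum_description(C)
    { Closure and contraction: O(n^3) }
    compute the tight closure w of C;
    keep one variable of each linked class;
    { Essential constraints and exposed nodes: O(n^3) }
    compute E and its shortest-path distances;
    compute e, g and X;
    { Packing: O(n^3) }
    chains := maximum matching of { {i,j} in X : e(i,j) = e(j,i) = 1 };
    pairs  := maximum matching of { {i,j} in X : g(i,j) = 1 };
    { Output: O(n^2) }
    return the system of Lemma 5, with the cycles of Lemma 2;
```

**Fig. 1.** Minimization when widths 1 and 2 do not both occur.

Both hardness proofs use one construction. Let $H$ be a simple graph on a set $V$, with no isolated vertices. For each $\eta$ in a finite index set, let $P_\eta,Q_\eta\subseteq V$ be nonempty, with $P_\eta$ independent in $H$. Put $R:=\bigcup_\eta P_\eta\times Q_\eta$. Let $\mathcal C$ be the system
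$$\begin{aligned}x_a+x_b&\le1&&(ab\text{ an edge of }H),&\qquad y_\eta-x_a&\le1&&(a\in P_\eta),\\ -x_a&\le0&&(a\in V),&x_b-y_\eta&\le0&&(b\in Q_\eta).\end{aligned}\tag{5}$$
An *$(H,R)$-chain* is a sequence $a_1,\dots,a_t$ of $t\ge2$ distinct vertices such that $(a_1,a_2)\in R$, $(a_t,a_{t-1})\in R$, and $a_{h-1}a_{h+1}$ is an edge of $H$ for $1<h<t$.

**Lemma 9.** *The system (5) is an irredundant description of a full-dimensional integer octagon $S$, in which each $x_a$ ranges over $\{0,1\}$ and each $y_\eta$ over $\{0,1,2\}$. Moreover, $|\mathcal C|-\mu(S)$ is the largest number of disjoint $(H,R)$-chains.*

*Proof.* The system entails $0\le x_a\le1$ and $0\le y_\eta\le2$. Write $\mathbf 1_U$ for the indicator vector of $U$. The following points are solutions:

- $x=0$, with any 0/1 vector $y$;
- $x=\mathbf 1_{\{a\}}$, with all $y$-variables equal to 1;
- $x=\mathbf 1_{P_\eta}$, with $y_\eta=2$ and the other $y$-variables equal to 1.

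These show that the ranges are as stated, that all constraints are tight, and that $S$ is full-dimensional. In particular, $S$ is plain and has no fixed variable. Comparison with the ranges shows that all binary constraints are relational.

Each constraint is the only one violated by some integer point. In the following table, unspecified $y$-variables equal 1.

| Constraint | Point |
|---|---|
| $x_a+x_b\le1$ | $x=\mathbf 1_{\{a,b\}}$ |
| $y_\eta-x_a\le1$ | $x=\mathbf 1_{P_\eta\setminus\{a\}}$, $y_\eta=2$ |
| $x_b-y_\eta\le0$ | $x=\mathbf 1_{\{b\}}$, $y_\eta=0$ |
| $-x_a\le0$ | $x=-\mathbf 1_{\{a\}}$, $y=0$ |

So $\mathcal C$ is irredundant. By Lemma 3, $\mathcal E$ consists exactly of its binary constraints.

Give each arc $(i,j)$ of $\mathcal E$ the cost $w(i,j)-u_i+u_j$, so that $e$ is the least cost of a path. The arcs of cost 0 are
$$(x_a^+,x_b^-)\text{ for edges }ab,\qquad(y_\eta^+,x_a^+)\text{ for }a\in P_\eta,\qquad(y_\eta^-,x_b^-)\text{ for }b\in Q_\eta.$$
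The remaining arcs have cost 1. They are
$$(x_a^-,y_\eta^-)\text{ for }a\in P_\eta,\qquad(x_b^+,y_\eta^+)\text{ for }b\in Q_\eta.$$

Every node other than the $x_a^-$ has an outgoing arc of cost 0, so it is not exposed. Every arc leaving $x_a^-$ has cost 1, and $x_a^+$ is not reachable from $x_a^-$. Hence $X=\{x_a^-\mid a\in V\}$ and $|\mathcal C|=|\mathcal E|+|X|$.

For $a\ne b$, we have $e(x_a^-,x_b^-)=1$ exactly when $(a,b)\in R$. Also $g(x_a^-,x_b^-)=1+e(x_a^+,x_b^-)$, which equals 1 exactly when $ab$ is an edge. So the chains are the $(H,R)$-chains, and Theorem 2 applies. ∎

**Proof (of Theorem 3).** *Item 1.* For membership in NP, guess a smaller set of tight constraints and compare the two tight closures.

For hardness, let $J$ be a connected graph with $N\ge2$ vertices, two of which, $\sigma\ne\tau$, are distinguished. Deciding whether $J$ has a Hamiltonian path from $\sigma$ to $\tau$ is NP-complete [9]. Under the Exponential Time Hypothesis, it has no $2^{o(N)}$ algorithm; this follows from the bound for Hamiltonian cycle [7, Chapter 14] by duplicating a vertex.

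Let $H$ be the disjoint union of $J$ and a path $c_1\cdots c_N$. Use a single index $\eta$, with
$$P_\eta=\{\sigma,c_N\},\qquad Q_\eta=\{c_1,\tau\}.$$
The system (5) has $2N+1$ variables, only one of which has width 2. By Lemma 9, it suffices to show that an $(H,R)$-chain exists exactly when the Hamiltonian path does.

If $\sigma=b_1,\dots,b_N=\tau$ is such a path, then $b_1,c_1,b_2,c_2,\dots,b_N,c_N$ is a chain.

Conversely, let $a_1,\dots,a_t$ be a chain. Its ends are distinct members of $P_\eta$, so after a reversal we may assume $a_1=\sigma$ and $a_t=c_N$. The vertices in odd positions form a simple path of $H$ starting at $\sigma$, and therefore lie in $J$. So $t$ is even. The vertices in even positions then form a simple path ending at $c_N$, and lie outside $J$. Since $a_2,a_{t-1}\in Q_\eta$, we get $a_2=c_1$ and $a_{t-1}=\tau$.

The only simple path from $c_1$ to $c_N$ has $N$ vertices, so $t=2N$. The odd positions thus give a simple path on $N$ vertices of $J$ from $\sigma$ to $\tau$.

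*Item 2.* It is NP-hard to approximate the independence number $\alpha(J)$ of a cubic graph $J$ within some constant factor [2]. Let $J$ have $N$ vertices. We adapt the familiar device of subdividing each edge twice.

For each vertex $v$ of $J$, create vertices $v_1,v_2,v_3,v'$. For each edge $\omega$ of $J$, create vertices $\omega,\omega'$. The edges of $H$ are all the $v_1v_3$, $v_2v'$ and $\omega\omega'$, so $H$ is a perfect matching.

Assign $v_1,v_2,v_3$ bijectively to the three edges at $v$, and write $v_\omega$ for the one assigned to $\omega$. Let $R$ consist of all the elements
$$(v_1,v_2),\qquad(v_3,v_2),\qquad(v_\omega,\omega),\qquad(\omega,v_\omega).$$
Use one index, with singleton sets $P_\eta$ and $Q_\eta$, for each element of $R$. Then $H$ has $7N$ vertices and $7N/2$ edges, and $|R|=8N$. So $|\mathcal C|=53N/2$.

We list the chains up to reversal.

- Those of length 2 are the $(v_\omega,\omega)$.
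- In a chain of length 3, the ends are adjacent in $H$ and occur in $R$, so they are some $v_1$ and $v_3$. Their only common $R$-successor is $v_2$. The chain is $(v_1,v_2,v_3)$.
- In a chain of length 4, all vertices occur in $R$ and are matched to one another in $H$. So all have the form $v_1$ or $v_3$. But $R$ relates no two such vertices, so there is no such chain.
- A longer chain would need a vertex of degree at least 2 in $H$.

Suppose a family of disjoint chains uses the triples of a vertex set $I$, and that $I$ spans $m$ edges of $J$. These edges contribute no chain of length 2, and each other edge contributes at most one. The family therefore has at most $|I|-m+3N/2\le\alpha(J)+3N/2$ members. Equality is attained by taking a maximum independent set $I$ and, for each edge, an endpoint outside $I$. By Lemma 9,
$$\mu(S)=25N-\alpha(J).$$
Since $\alpha(J)\ge N/4$, approximating $\mu(S)$ within $1+\varepsilon$ determines $\alpha(J)$ with error at most $100\varepsilon\,\alpha(J)$. This is NP-hard for small enough $\varepsilon$. ∎

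The last lemma explains the role of widths 1 and 2.

**Lemma 10.** *Let $S$ be a plain integer octagon.*

1. *Every node of a pair, or of a chain of length at least 3, has width 1.*
2. *If some chain contains a node of width 1, then some variable has width 2.*

*Proof.* Item 1 follows from (3), except for the middle node of a chain of length 3. For that node, (2) gives $\delta_{i_2}\le1+\min\{\delta_{i_1},\delta_{i_3}\}\le1$ on $S$. Since it is not fixed, its width is 1.

For item 2, item 1 shows that an end $i$ of the chain has width 1. Let $j$ be its neighbour in the chain, and let $(i,c)$ be the first arc of a shortest path from $i$ to $j$ in $\mathcal E$. By (1), $c$ is bounded. We have $1=e(i,j)=e(i,c)+e(c,j)$. Since $i$ is exposed, $e(i,c)=1$.

By (2), $r_c\le r_i+1=2$. On the other hand, $(i,c)$ is relational, so
$$1+u_i-u_c=w(i,c)<u_i+u_{\bar c}.$$
Thus $r_c>1$, and $r_c=2$. ∎

**Proof (of Theorem 4).** Theorem 1 and the Floyd–Warshall algorithm give $w$ in $O(n^3)$ operations. The linked classes can be read from $w$, so by Lemma 2 we may assume that $S$ is plain. The definitions then give $\mathcal E$, $e$, $g$ and $X$ in $O(n^3)$ operations. By Theorem 2 and Lemma 5, it remains to find an optimal packing.

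Suppose width 1 or width 2 is absent. By Lemma 10, all chains have length 2, and no chain meets a pair. Since $f_k$ is nonincreasing, we may maximize $p$ and $q$ separately. These are the two matching problems of Figure 1, and each takes $O(n^3)$ operations [8].

In general, let $W$ be the set of exposed nodes of width 1, so that $|W|\le2\beta$. The standard dynamic program for simple paths, with states consisting of the visited set and the last two nodes, finds all subsets of $W$ that are node sets of chains. A second dynamic program, which removes one chain or pair at a time, finds for each $U\subseteq W$ and each $q$ a $(p,q)$-packing inside $U$ with largest $p$, if there is one. Both take $2^{O(\beta)}$ operations.

For each $U$, extend these packings by a maximum matching of chains of length 2 in $X\setminus U$. By Lemma 10, the pairs and longer chains of an optimal packing cover some set $U\subseteq W$. So the best of the resulting packings is optimal. The total cost is $2^{O(\beta)}n^3$. ∎

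## 6 Conclusion and Future Work

We have determined the least number of octagonal constraints that describe an integer octagon without auxiliary variables. The rounding step of [5] lets one constraint contribute to the bounds of two variables, and Theorem 2 accounts for every saving of this kind. Attaining the minimum takes $O(n^3)$ operations unless widths 1 and 2 occur together. When they do, deciding whether a single constraint can be saved is NP-complete.

Corollary 1 and Theorem 3 leave a gap for approximation. A factor of $3/2$ is achievable in $O(n^3)$ operations, while some factor above 1 is NP-hard, and we do not know the best polynomial-time ratio. It would also be useful to know how the minimum size changes when existentially quantified variables are allowed.
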